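# On the Derivatives of Extended BCH Codes and Their Polar-like Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first stage of successive cancellation decoding works on a derivative of the code. Ivanov and Urbanke bounded the dimension $\tilde k$ of this derivative for symmetric $(n,k)$ codes. At constant rate their bound is $k/2-\Theta(n/\sqrt{\log n})$, and they left its improvement for extended BCH (eBCH) codes open.

We show that for every binary affine-invariant code, $k-2\tilde k$ equals the total Betti number of the simplicial complex formed by its exponents. For primitive narrow-sense eBCH codes of constant rate we obtain $k-2\tilde k\le n^{(1+o(1))\log\log\log n/\log\log n}$, and at every rate some designed distances attain this bound. If the coordinates of these codes are ordered by a polynomial basis, then every interval of the decoding order contains its proportional share of information positions, up to an error $n^{o(1)}$. For an arbitrary basis, all component codes keep the rate of the code asymptotically down to depth $o(\log n/\log\log n)$.

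As a consequence, on an erasure channel with erasure probability $n^{-1+\eta}\le\varepsilon\le n^{-1/2-\eta}$, where $\eta>0$ is fixed, constant-rate eBCH codes in a polynomial order need list size $2^{\Theta(n\varepsilon)}$. Reed–Muller codes of the same asymptotic rate need no list.

**Index Terms:** BCH codes, Reed–Muller codes, polar codes, list decoding, simplicial complexes.

## I. Introduction

Every binary linear code of length $n=2^m$ can be written as a polar code [2] with dynamic frozen symbols [4]. It can then be decoded by the successive cancellation (SC) algorithm or by its list version (SCL) [3]. The required list size depends on where the information positions fall in the decoding order [6]. Positions that come early are costly, since the decoder must guess them before it can use most of the parity checks.

Ivanov and Urbanke [1] showed that symmetry forces many information positions into the first half of this order. Their number is the dimension $\tilde k$ of a derivative code. For fully symmetric codes of constant rate, the bound of [1] reads $\tilde k\ge k/2-\Theta(n/\sqrt m)$, and Reed–Muller (RM) codes attain it. The authors observed numerically that eBCH codes lie much closer to the upper limit $k/2$, and left a better bound for future research. They also offered this as the reason why eBCH codes need larger lists than RM codes. Their subsequent paper [5] applies the bound to the automorphisms of polar codes.

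Several other works concern the same objects. Trifonov and Miloslavskaya [4, Theorem 2] count the frozen indices of an eBCH code by Hamming weight, which does not locate them in the decoding order. Huang and Zhang [7] determine the span of the derivatives in all directions, and compute the derivative in a single direction in examples. The derivative is also the folded code of Faugère et al. [8], who note that the folding of a subfield subcode is harder to identify than that of its dual. Ye et al. [9] constrain the information positions of extended Reed–Solomon codes using the MDS property, which binary BCH codes lack. We know of no earlier formula for $\tilde k$, and of no improvement of the bound of [1] for constant-rate eBCH codes.

In this paper, we determine how far that bound can be improved. We give an exact formula for $\tilde k$ for all affine-invariant codes. For constant-rate eBCH codes we replace the error term $n/\sqrt m$ by $n^{o(1)}$, with an asymptotically sharp exponent. When the coordinates are ordered by a polynomial basis, we extend the $n^{o(1)}$ estimate from the first level of the decoder to all levels. This gives a rigorous separation between the list sizes of eBCH and RM codes on channels with vanishing noise.

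Three of our tools come from elsewhere. The parsing of exponents into blocks goes back to Parry [13] and to Berlekamp's enumeration of information symbols [12]. Bounding homology by a decomposition into subcubes is an idea from discrete Morse theory [14]. Letting linear forms act on the faces of a complex is the setting of algebraic shifting [15].

## II. Background

Throughout, $n=2^m$, $F=\mathbb F_{2^m}$, and $\log$ has base 2. The rate of a code $\mathcal C$ is $R(\mathcal C)$. We identify an integer $e=\sum_ie_i2^i<n$ with the set $\{i:e_i=1\}\subseteq\mathbb Z_m$, and with the word of its $m$ digits, most significant first. Words of equal length are compared lexicographically. The coefficient of $z^u$ in a power series $G$ is $[z^u]G$.

### A. Affine-invariant and eBCH codes

We index coordinates by $F$, so that a codeword is a polynomial over $F$ of degree less than $n$ with binary values. A code is affine-invariant if it is preserved by all maps $x\mapsto\alpha x+b$ with $\alpha\ne0$. By the theorem of Kasami, Lin and Peterson [10], the $F$-span of a nonzero affine-invariant code is
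$$P(\Delta)=\operatorname{span}_F\{x^e:e\in\Delta\},$$
where $\Delta$ is closed under cyclic rotation and under taking subsets. Thus $\Delta$ is a simplicial complex with $k$ faces, counting the empty one. Its *total Betti number* $\beta(\Delta)$ is the sum of the dimensions of its reduced homology groups over $\mathbb F_2$. Ranks and kernel dimensions of binary linear maps on the code can be computed on $P(\Delta)$.

The primitive narrow-sense eBCH code with designed distance $\delta$ is defined by $\sum_xf(x)x^j=0$ for $0\le j\le\delta-2$. Equivalently, $\deg f\le n-\delta$. Its complex consists of the words all of whose rotations are at most $n-\delta$. We assume $2\le\delta\le n/2$ and put
$$\ell=\lfloor\log(n/\delta)\rfloor,\qquad h=\ell+1 .$$
Then $n-\delta$ begins with $1^\ell0$. Let $a=a_1\dots a_m$ be the smallest word that exceeds $n-\delta$ and is the largest of its own rotations. It begins with $1^\ell$, and
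$$\Delta=\{e:\text{ every rotation of }e\text{ is smaller than }a\}.\tag{1}$$

By *constant rate* we mean that $m\to\infty$ and the rate tends to some $R\in(0,1)$. By Berlekamp's theorem [11] and the monotonicity of the rate in $\delta$, this holds for eBCH codes exactly when
$$\delta\sim 2n\ln(1/R)/m.\tag{2}$$
In that case $\ell=\log m+O(1)$.

### B. Derivatives

The derivative in a direction $b\ne0$ is $(D_bf)(x)=f(x+b)+f(x)$. For an affine-invariant code, $\tilde k=\dim D_b\mathcal C$ does not depend on $b$ [1].

Let $\partial_i$ be the $F$-linear map that sends $x^e$ to $x^{e\setminus\{i\}}$ if $i\in e$, and to $0$ otherwise. These maps commute and square to zero. Since $(x+b)^e=\prod_{i\in e}(x^{2^i}+b^{2^i})$, we have
$$D_b=\prod_{i\in\mathbb Z_m}(1+b^{2^i}\partial_i)-1.\tag{3}$$
For $J\subseteq\mathbb Z_m$ we write $A_J=F[\partial_i:i\in J]/(\partial_i^2:i\in J)$.

### C. Component codes and list decoding

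Fix a basis $b_1,\dots,b_m$ of $F$ over $\mathbb F_2$ and write $x=\sum_jx_jb_j$. The SC decoder estimates the coefficients of the monomials $x_1^{v_1}\cdots x_m^{v_m}$ of a codeword in decreasing lexicographic order of $v$. A position in this order is an *information position* if the first nonzero coefficient of some codeword is there. Every other coefficient is a linear function of earlier ones. The SCL decoder keeps at most $L$ candidates for the coefficients estimated so far.

We call the order *polynomial* if $b_j=b_1\gamma^{j-1}$ for some $\gamma$ with $F=\mathbb F_2(\gamma)$. This covers the usual labelling by the basis $1,\alpha,\dots,\alpha^{m-1}$, with or without bit reversal.

For a depth $s$, expand
$$f=\sum_{w\in\{0,1\}^s}x_1^{w_1}\cdots x_s^{w_s}\,f_w(x_{s+1},\dots,x_m).$$
The *component code* $\mathcal C_w$, of length $2^{m-s}$, consists of the functions $f_w$ with $f\in\mathcal C$ and $f_{w'}=0$ for all $w'>w$. Its dimension is the number of information positions with prefix $w$. At depth one, $\dim\mathcal C_1=\tilde k$.

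## III. The First Derivative

We begin with an exact formula.

**Proposition 1.** *Every nonzero binary affine-invariant code of length $2^m$ satisfies*
$$\tilde k=\frac{k-\beta(\Delta)}2 .$$

**Example 1.** For RM$(r,m)$, the complex consists of all sets of size at most $r$, and $\beta=\binom{m-1}{r}$. At constant rate this is $\Theta(n/\sqrt m)$, the error term of [1].

**Example 2.** Let $\delta=2^{m-t}+1$ with $2\le t<m$. Then $\Delta$ consists of the cyclic words without $t$ consecutive ones. By Hochster's formula, $\beta(\Delta)$ is the sum of the top-degree Betti numbers of the corresponding path ideal of the $m$-cycle. Alilooee and Faridi [16] showed that this sum is $t$ if $t+1$ divides $m$, and $1$ otherwise. Hence $\tilde k=(k-t)/2$ or $\tilde k=(k-1)/2$, respectively.

For the $(16,7)$ code we get $\tilde k=3$, as computed in [7, Example 3]. For the $(512,241)$ code we get $\tilde k=120$, while the $(512,256)$ RM code has $\tilde k=93$.

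For a general designed distance, the answer depends on all the digits of $\delta$. The next two statements determine the worst case.

**Proposition 2.** *Every eBCH code with $2\le\delta\le n/2$ satisfies*
$$0\le k-2\tilde k\le 2m\,(4h)^{m/h}.$$

**Proposition 3.** *Let $\delta_0=\delta_0(m)$ be designed distances whose parameter $\ell$ tends to infinity and is at most $m^{1/3}$. There are designed distances $\delta\sim\delta_0$, with the same $\ell$, for which*
$$\log(k-2\tilde k)=(1+o(1))\,\frac{m\log\ell}{\ell}.$$

By (2), all eBCH codes of constant rate $R$ therefore satisfy
$$k-2\tilde k\le n^{(1+o(1))\log\log m/\log m},$$
and for every $R\in(0,1)$ some sequence of them attains this bound.

### A. Proof of Proposition 1

Let $A=A_{\mathbb Z_m}$. Identify $x^e$ with the monomial $\prod_{i\notin e}\partial_i$ of $A$. The maps $\partial_i$ then act by multiplication, and $P(\Delta)$ becomes an ideal $I$ spanned by monomials. Telescoping (3) gives
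$$D_b=\sum_{i=0}^{m-1}\partial_iu_i,\qquad u_i=b^{2^i}\prod_{j<i}(1+b^{2^j}\partial_j).$$
Each $u_i$ is a unit of $A$.

Since $(\partial_iu_i)^2=0$, the rule $\partial_i\mapsto\partial_iu_i$ defines an algebra endomorphism $\varphi$ of $A$. It multiplies every monomial by a unit. It is therefore triangular with respect to degree, with nonzero diagonal, and so it is invertible. For the same reason $\varphi(I)\subseteq I$, and hence $\varphi(I)=I$.

Put $\theta=\sum_i\partial_i$. Then $\varphi(\theta f)=D_b\varphi(f)$, so $D_b$ and $\theta$ have the same rank on $I$. In characteristic two, $\theta$ acting on $P(\Delta)$ is the boundary map of the augmented chain complex of $\Delta$. Consequently
$$\beta(\Delta)=\dim\ker\theta-\operatorname{rank}\theta=k-2\tilde k.\qquad\blacksquare$$

### B. Cells and blocks

A *cell* with *free set* $J$ is a set of words whose digits are fixed outside $J$ and arbitrary in $J$. A *cell decomposition* of a complex $\Delta$ is a partition into cells $Q_1,\dots,Q_N$ with the following property: changing a one to a zero in a word of $Q_t$ gives a word of $Q_1\cup\dots\cup Q_t$.

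Let $T=D_{b_1}\cdots D_{b_s}$, and let $r(J)$ be the rank of the matrix $(b_j^{2^i})_{1\le j\le s,\ i\in J}$.

**Lemma 1.** *Suppose that $\Delta$ has a cell decomposition with free sets $J_1,\dots,J_N$. On $P(\Delta)$,*
$$\operatorname{rank}T\ge\sum_{t:\ r(J_t)=s}2^{|J_t|-s},\qquad \dim\bigcap_{j\le s}\ker D_{b_j}\le\sum_t2^{|J_t|-r(J_t)}.$$

*Proof.* The spaces $P(Q_1\cup\dots\cup Q_t)$ form a chain that is invariant under all $\partial_i$. The rank of $T$ is at least the sum of its ranks on the successive quotients. The dimension of the common kernel is at most the corresponding sum. The quotient belonging to a cell with free set $J$ is $A_J$, with $\partial_i$ acting as zero for $i\notin J$.

By (3), $D_{b_j}$ acts on this quotient as multiplication by an element with no constant term and with linear part $\sum_{i\in J}b_j^{2^i}\partial_i$. Choose $r=r(J)$ of these elements with independent linear parts, and call them $d_1,\dots,d_r$. Complete them by linear forms to $d_1,\dots,d_{|J|}$, still with independent linear parts.

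These elements generate $A_J$, and they square to zero because the characteristic is two. Their $2^{|J|}$ squarefree products therefore form a basis. So the common kernel of $d_1,\dots,d_r$ is the image of $d_1\cdots d_r$, and it has dimension $2^{|J|-r}$. $\blacksquare$

We now describe the complex (1). A *block* is a word $a_1\dots a_{j-1}0$ with $a_j=1$. There is at most one block of each length, and no block is a prefix of another.

**Lemma 2.** *A cyclic word of length $m$ belongs to $\Delta$ if and only if it can be cut into blocks, and the cutting is unique. Changing a one to a zero in a block gives a concatenation of at least two blocks.*

*Proof.* Call a word of length $j\le m$ *low* if it is smaller than $a_1\dots a_j$. A word is low exactly when it begins with a block. Every nonempty suffix of a block is low: since $a$ is its own largest rotation,
$$a_{i+1}\dots a_{j-1}0<a_{i+1}\dots a_j\le a_1\dots a_{j-i}.$$

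After a one in a block is changed to zero, all suffixes are still low. We can therefore remove blocks from the left until nothing remains. At least two are removed, since there is only one block of the original length. This proves the last claim.

If a cyclic word is cut into blocks, each rotation begins with a suffix of a block and is therefore low. So the word is in $\Delta$.

Conversely, let $e\in\Delta$ and extend it periodically. Exactly one block starts at each position $p$. Let $I_p$ be the interval that it occupies. Since suffixes of blocks are low, $p'\in I_p$ implies $I_{p'}\subseteq I_p$. The maximal intervals thus form a periodic partition into blocks. In any cutting, each $I_p$ lies inside the block that contains $p$, so the blocks of the cutting are exactly the maximal intervals. $\blacksquare$

**Lemma 3.** *The complex of an eBCH code has a cell decomposition with $N\le 2m^3(2h^2)^{m/h}$ cells, of which at most $N_0=2m(4h)^{m/h}$ are single words.*

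*Proof.* Call a block *short* if its length is at most $\ell$, and *long* otherwise. The short blocks are $1^i0$ for $0\le i<\ell$.

*Step 1: anchors.* The *anchors* of $e\in\Delta$ are its long blocks, together with their positions. If there is no long block, the only anchor is the block that covers position $0$. Group the words by their anchors. By Lemma 2, each group is obtained by filling the gaps between the anchors independently with short blocks. The fillings of a gap of length $g$ are the words without $\ell$ consecutive ones that end in zero, or the empty word if $g=0$.

Changing a one to a zero in a gap keeps the anchors. Doing so in an anchor splits it, and strictly decreases the sum of the squared lengths of the anchors. This remains true when the last long block disappears, because the new anchor is short. We order the groups by this sum.

*Step 2: gaps.* For a filling of a gap of length $g$, put $y_0=0$. Let $y_{t+1}$ be the position of the last zero in $(y_t,\min(y_t+\ell,g)]$, and stop at $y_\tau=g$. Then
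$$1\le y_{t+1}-y_t\le\ell,\qquad y_{t+2}-y_t\ge h.$$
The fillings with a given sequence $y$ are exactly the words with zeros at $y_1,\dots,y_\tau$ and ones on $(y_{t+1},y_t+\ell]$ for $t\le\tau-2$. They form a cell. Its free positions are those in the open intervals $(y_0,y_1)$ and $(y_t+\ell,y_{t+2})$, $t\le\tau-2$.

Changing a one to a zero either keeps $y$ or increases it lexicographically. We order the cells of a gap by decreasing $y$, and order their products over the gaps lexicographically. Together with Step 1, this gives a cell decomposition of $\Delta$.

*Step 3: all cells.* Group the increments of $y$ in pairs, with at most one left over. There are at most $h^2/2$ possible pairs, each of total length at least $h$. Let $\Gamma(z)$ count the cells of a gap by its length, and take $z=(2h^2)^{-1/h}$. Then
$$\Gamma(z)\le\frac h{1-h^2z^h/2}=\frac{4h}3 .$$
Also $z\le\exp(-2/h)$, which gives $1-z\ge1/h$. The generating function of a long block followed by a cell of a gap is therefore at most
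$$\frac{z^h}{1-z}\,\Gamma(z)\le\frac23 .$$

A cell with long anchors is specified by the starting position of one anchor and a sequence of such units of total length $m$. There are at most $mz^{-m}\sum_{r\ge1}(2/3)^r=2mz^{-m}$ of these cells. A short anchor can be chosen and placed in at most $h^2/2$ ways, which gives at most $\frac23h^3z^{-m}$ further cells. Since $2\le h\le m$, the bound on $N$ follows.

*Step 4: single words.* A cell of a gap has no free position only if $y$ is an initial part of $0,1,h,h+1,2h,2h+1,\dots$. These cells are counted by $(1+z)/(1-z^h)$. Take $z=(4h)^{-1/h}$. Again $1-z\ge1/h$, and
$$\frac{z^h}{1-z}\cdot\frac{1+z}{1-z^h}\le\frac47 .$$
So at most $\frac43mz^{-m}$ single-word cells have long anchors. A short anchor of length $i$ requires $m-i\equiv0$ or $1\pmod h$, which gives at most $2\ell$ more. Since $z^{-m}\ge8$, the total is at most $2mz^{-m}$. $\blacksquare$

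### C. Proof of Proposition 2

Apply Lemma 1 with $s=1$ to the decomposition of Lemma 3. Every nonempty $J$ has $r(J)=1$, so $\tilde k\ge(k-N_0)/2$. The inequality $k-2\tilde k\ge0$ follows from Proposition 1. $\blacksquare$

### D. Proof of Proposition 3

The upper bound follows from Proposition 2. For the lower bound we use $\beta(\Delta)\ge|\chi|$, where $\chi=\sum_{e\in\Delta}(-1)^{|e|}$. We express $\chi$ through a polynomial with coefficients in $\{0,1\}$, and choose the digits of $\delta$ so that this polynomial has a small root.

*Step 1: a formula for $\chi$.* The signed generating function of the blocks is
$$B(z)=\sum_{j=1}^ma_j(-1)^{a_1+\dots+a_{j-1}}z^j.$$
Apply Lemma 2 and distinguish the block that covers position $0$. This gives
$$\chi=[z^m]\frac{zB'(z)}{1-B(z)}=-m\,[z^m]\ln(1-B(z)).$$
Let $c_j=1$ if $a_1+\dots+a_j$ is even and $c_j=0$ otherwise, and put $Q(z)=\sum_{j=0}^mc_jz^j$. Comparing coefficients shows that $1-B\equiv(1-z)Q \pmod{z^{m+1}}$. Hence
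$$\chi=1-m\,[z^m]\ln Q(z).\tag{4}$$
Conversely, $Q$ determines $a$ through $a_j=c_{j-1}\oplus c_j$.

*Step 2: the construction.* Put $K=\lceil\log\ell\rceil$ and $M=\lfloor\ell/\ln^2\ell\rfloor$. Choose $G\equiv2\pmod4$ with $\ell+K+3\le G\le\ell+K+6$. Define $c_0,\dots,c_{\ell+K}$ from the first $\ell+K$ digits of $n-\delta_0$, and let
$$Q(z)=\sum_{j=0}^{\ell+K}c_jz^j+z^G\sum_{t=0}^{M-1}z^{4t}.$$
For large $m$, its degree $d$ is at most $2\ell$. We also use $Q^*=Q+z^j$, for an index $d+3\le j\le m-2$ chosen in Step 4.

Each of $Q$ and $Q^*$ determines a word $a$ that begins with $1^\ell0$ and ends in zero. All its other runs of ones have length at most $\max(K,2)<\ell$. So $a$ is its own largest rotation, and (1) is the complex of the eBCH code with $\delta=n-a+1$. The words $a-1$ and $n-\delta_0$ share their first $\ell+K$ digits. Thus $\delta$ has the same parameter $\ell$ as $\delta_0$, and $|\delta-\delta_0|\le2\delta_0/\ell$.

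*Step 3: a small root.* Substitute
$$z=\mathrm i\exp\!\big(-(\ln(2M)+\xi)/G\big),\qquad|\xi|\le1,$$
where $\mathrm i$ is the imaginary unit. All the following estimates are uniform in $\xi$. We have $|z|<1$, $z^2\to-1$ and $|z|^\ell=O(M^{-1/2})$.

- The terms of $Q$ of degree at most $\ell$ are $1+z^2+\dots+z^{2\lfloor\ell/2\rfloor}$, and their sum tends to $1/2$.
- The next $K$ terms contribute $O(KM^{-1/2})=o(1)$.
- We have $z^G=-\exp(-\xi)/(2M)$, and $z^{4t}=1+O(1/\ln\ell)$ for $t<M$.

Thus $Q(z)\to(1-\exp(-\xi))/2$. This limit vanishes at $\xi=0$ and nowhere on $|\xi|=1$. By Rouché's theorem, $Q$ has a root with $|\xi|<1$ for large $m$.

Let $\rho$ be a root of $Q$ of smallest modulus, and put $\lambda=1/|\rho|$. We have shown that
$$\ln\lambda\ge\frac{\ln(2M)-1}G=(1-o(1))\frac{\ln\ell}\ell .\tag{5}$$
Also $\lambda<2$, because $Q(0)=1$ and the coefficients of $Q$ are zeros and ones.

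*Step 4: one of the two codes has large $|\chi|$.* Write $q_u=[z^u](1/Q)$. The polynomial $Q(z)/(1-z/\rho)$ has degree $d-1$. Its $i$-th coefficient has modulus at most $\sum_{t\le i}\lambda^t\le2^{i+1}$. Its product with $1/Q$ is $\sum_u\rho^{-u}z^u$. Comparing coefficients at $u=m-\lceil m^{3/4}\rceil$, we find some $v\in(u-d,u]$ with
$$|q_v|\ge\lambda^v2^{-d-1}.$$

Take $j=m-v$, so that $m^{3/4}\le j=o(m)$. Let $\chi$ and $\chi^*$ belong to $Q$ and $Q^*$. By (4),
$$\chi-\chi^*=m\sum_{r\ge1}\frac{(-1)^{r-1}}r\,[z^{m-rj}]\,Q^{-r}.$$
The term $r=1$ of the sum is $q_v$.

The series $Q^{-r}$ is a product of $dr$ geometric series with ratios of modulus at most $\lambda$. Its coefficient of any degree $i<m$ therefore has modulus at most $m^{dr}\lambda^i$. Since $\ell\le m^{1/3}$, we have $j\ln\lambda\ge m^{5/12}$ for large $m$, whereas $d\ln m\le2m^{1/3}\ln m$. So the terms with $r\ge2$ sum in modulus to at most
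$$\sum_{r\ge2}m^{dr}\lambda^{m-rj}\le2\lambda^v\,m^{2d}\lambda^{-j}\le\lambda^v2^{-d-2}.$$

It follows that $\max(|\chi|,|\chi^*|)\ge\lambda^v2^{-d-3}$. Now $v\sim m$ and $d=o(m/\ell)$, so (5) and Proposition 1 give the claim. $\blacksquare$

## IV. Higher Derivatives

The previous section shows that the two halves of the decoding order carry almost the same number of information positions. We now turn to the deeper levels, where the choice of basis matters.

**Proposition 4.** *Consider an eBCH code with $2\le\delta\le n/2$ in a polynomial order. For every $1\le s\le m$ and every $w\in\{0,1\}^s$,*
$$\left|\dim\mathcal C_w-\frac k{2^s}\right|\le2m^3(2h^2)^{m/h}.$$
*Consequently, the number of information positions in any interval $I$ of the decoding order differs from $R(\mathcal C)|I|$ by at most $4m^4(2h^2)^{m/h}$.*

At constant rate this error is $n^{(2+o(1))\log\log m/\log m}$. By Proposition 3, the exponent is optimal in the worst case up to the factor 2.

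In particular, for fixed $\eta>0$, all component codes of length at least $n^\eta$ have rate $R+o(1)$. RM codes behave very differently. The first component of RM$(r,m)$ at depth $s$ is RM$(r-s,m-s)$. Starting from a constant rate, its rate tends to zero as soon as $s/\sqrt m\to\infty$.

**Proposition 5.** *Consider an eBCH code with $2\le\delta\le n/2$ and an arbitrary basis. If $2s\ell\le m$, then every $w\in\{0,1\}^s$ satisfies*
$$|R(\mathcal C_w)-R(\mathcal C)|\le4s\ell\,2^{-\ell}.$$
*At constant rate, the difference tends to zero whenever $s=o(m/\log m)$.*

**Example 3.** Some restriction on the basis is necessary in Proposition 4. Let $m$ be even, let $s=m/2$, and let $b_1,\dots,b_s$ span the subfield $\mathbb F_{\sqrt n}$. The last component $\mathcal C_{0\dots0}$ consists of the codewords that are constant on the cosets of this subfield. These are the polynomials $g(x^{\sqrt n}+x)$, where $g$ is binary-valued on the subfield and $\deg g\le\sqrt n-\delta/\sqrt n$.

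So this component is the eBCH code of length $\sqrt n$ with designed distance $\lceil\delta/\sqrt n\rceil$. If the original rate tends to $R$, then by (2) the rate of the component tends to $\sqrt R$.

The two propositions give list-size bounds even for channels that are almost noiseless. The error probability $p$ of a binary memoryless symmetric (BMS) channel is that of the optimal decision on one uniform uncoded bit.

**Corollary 1.** *Consider eBCH codes of constant rate $R$, and a uniformly random codeword sent over a BMS channel with error probability $p=p(m)$. Suppose that either*

1. *the order is polynomial and $p\ge n^{-1+\eta}$ for a fixed $\eta>0$, or*
2. *the basis is arbitrary and $\log(1/p)=o(m/\log m)$.*

*Then for large $m$, SCL decoding with list size $L$ succeeds with probability at most*
$$(L+1)\,2^{-\kappa np},\qquad\kappa=\frac R{12\ln(4/R)}.$$

**Corollary 2.** *Fix $R\in(0,1)$ and $\eta>0$, and consider the erasure channel with erasure probability $n^{-1+\eta}\le\varepsilon\le n^{-1/2-\eta}$. For eBCH codes of constant rate $R$ in a polynomial order, the smallest list size that gives block error probability at most $1/2$ is $2^{\Theta(n\varepsilon)}$. For RM codes of constant rate $R$, list size one gives vanishing block error probability.*

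### A. Proof of Proposition 4

We first reduce the problem to the two extreme components.

**Lemma 4.** *If $\mathcal C$ is invariant under translations, then every $w\in\{0,1\}^s$ satisfies*
$$\operatorname{rank}T|_{\mathcal C}\le\dim\mathcal C_w\le\dim\Big(\mathcal C\cap\bigcap_{j\le s}\ker D_{b_j}\Big).$$

*Proof.* The map $D_{b_j}$ is the partial derivative in $x_j$, and it preserves $\mathcal C$. In particular, $Tf=f_{1\dots1}$.

Take any $f\in\mathcal C$ and differentiate it in the variables $x_j$, $j\le s$, with $w_j=0$. The result is a codeword whose $w$-th term is $f_{1\dots1}$ and whose terms with $w'>w$ vanish. Hence $T\mathcal C\subseteq\mathcal C_w$.

Next, let $f\in\mathcal C$ have $f_{w'}=0$ for all $w'>w$. Differentiating in the variables with $w_j=1$ gives the codeword $f_w$. It does not depend on $x_1,\dots,x_s$, so it lies in the common kernel. $\blacksquare$

In a polynomial order, the $i$-th column of the matrix $(b_j^{2^i})$ is a nonzero multiple of $(1,\gamma_i,\dots,\gamma_i^{s-1})$, where $\gamma_i=\gamma^{2^i}$. The $m$ conjugates $\gamma_i$ are distinct. By the Vandermonde determinant, $r(J)=\min(s,|J|)$ for every $J$.

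Apply Lemma 1 to the decomposition of Lemma 3. A cell with $|J|\ge s$ contributes exactly $2^{|J|-s}$ to both bounds. A cell with $|J|<s$ contributes $0$ to the first and $1$ to the second. In every case the contribution is within $1$ of $2^{|J|-s}$. Since $\sum_t2^{|J_t|}=k$, Lemma 4 gives
$$k/2^s-N\le\dim\mathcal C_w\le k/2^s+N.$$
Finally, any interval of the decoding order is a disjoint union of at most $2m$ sets of positions with a fixed prefix. $\blacksquare$

### B. Proof of Proposition 5

The bound is trivial for $\ell=1$, so let $\ell\ge2$. We first find a set $S\subseteq\mathbb Z_m$ with $|S|=r(S)=s$ that has at most two elements among any $\ell$ cyclically consecutive positions.

Any $s$ cyclically consecutive columns of $(b_j^{2^i})$ form a nonsingular Moore matrix. Averaging over these windows gives $r(X)\ge s|X|/m$ for every $X$.

Cut $\mathbb Z_m$ into arcs with lengths between $\ell$ and $2\ell-1$, and let $r'(X)$ be the number of arcs that meet $X$. This is the rank function of a partition matroid, and $r'(X)\ge|X|/(2\ell)\ge s|X|/m$.

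By Edmonds' matroid intersection theorem [17], the largest set independent in both matroids has size
$$\min_X\big(r(X)+r'(\mathbb Z_m\setminus X)\big)\ge s.$$
Let $S$ be such a set. It has at most one element in each arc, and $\ell$ consecutive positions meet at most two arcs, as required.

Let $\Sigma^-$ and $\Sigma^+$ consist of the sets $\sigma\subseteq\mathbb Z_m\setminus S$ with $\sigma\cup S\in\Delta$ and with $\sigma\in\Delta$, respectively. Adjoining all subsets of $S$ to their members gives complexes $\Delta^-\subseteq\Delta\subseteq\Delta^+$. Ordering the sets $\sigma$ by size decomposes each of $\Delta^\pm$ into cells with free set $S$.

By Lemmas 1 and 4, $\dim\mathcal C_w$ lies between $|\Sigma^-|$ and $|\Sigma^+|$. So does $k/2^s$. It therefore suffices to bound the probability that a uniformly random $\sigma\subseteq\mathbb Z_m\setminus S$ lies in $\Sigma^+\setminus\Sigma^-$.

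If it does, there is a starting position from which $\sigma$ reads smaller than $a$ and $\sigma\cup S$ reads at least $a$. Suppose that the first element of $S$ is met after $t$ digits. The two readings agree on these $t$ digits, so both agree there with $a$. Moreover, the reading of $\sigma\cup S$ begins with $1^\ell$. Hence at least $\max(t,\ell-2)$ digits of $\sigma$ outside $S$ are prescribed.

A union bound over the element of $S$ and over $t$ bounds the probability by
$$s\sum_{t\ge0}2^{-\max(t,\ell-2)}=4s\ell\,2^{-\ell}.\qquad\blacksquare$$

### C. Proof of Corollaries 1 and 2

We apply the argument of [1, Proposition 1] at a depth that depends on the noise. Let $s$ be the smallest integer with $2^{s+1}p\ge\ln(4/R)$, and put $n'=n/2^s$. Then $s\ge1$ and $n'>np/\ln(4/R)$. By Proposition 4 in the first case, and Proposition 5 in the second, the first component $\mathcal C_{1\dots1}$ has dimension at least $3Rn'/4$ for large $m$.

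The first $n'$ decoding steps estimate $Tf$, which is uniform on $\mathcal C_{1\dots1}$. Its symbols are the sums of $f$ over the cosets of $\operatorname{span}(b_1,\dots,b_s)$. The list after these steps is computed from the outputs of the synthetic channel obtained by $s$ minus transforms.

This is a BMS channel with error probability $(1-(1-2p)^{2^s})/2$. It is therefore a degraded version of the erasure channel that delivers each symbol with probability $(1-2p)^{2^s}\le R/4$. Giving the decoder the output of that erasure channel can only help.

By the Chernoff bound, at most $Rn'/2$ symbols are delivered, except with probability $\exp(-Rn'/12)$. In that event, $Tf$ is conditionally uniform on at least $2^{Rn'/4}$ words. The list thus contains $Tf$ with probability at most
$$\exp(-Rn'/12)+L\,2^{-Rn'/4}\le(L+1)\,2^{-\kappa np}.$$
This proves Corollary 1.

The lower bound in Corollary 2 is the case $p=\varepsilon/2$. For the upper bound, note that with probability tending to one there are at most $2n\varepsilon$ erasures, and $2n\varepsilon<\delta$ by (2). Then at most $2^{2n\varepsilon}$ decoding paths have nonzero likelihood at any step, and only one codeword agrees with the output. A list of size $\lceil2^{2n\varepsilon}\rceil$ therefore suffices.

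The claim for RM codes is a standard calculation (compare [2], [18]). A constant-rate RM code has order $r=m/2+O(\sqrt m)$, so $2^r\varepsilon\le1/2$ for large $m$. Each information position is reached by at most $r$ minus transforms and at least $m-r$ plus transforms.

A minus transform at most doubles the erasure probability, and a plus transform squares it. Multiply the current erasure probability by $2$ for each minus transform still to come. This quantity never increases under a minus transform, and is at most its previous square after a plus transform. The final erasure probability is thus at most $2^{-2^{m-r}}$, and a union bound over the positions completes the proof. $\blacksquare$

## V. Discussion

Three questions remain open. First, our bounds for a polynomial order leave a factor of two in the exponent of the worst-case error over all depths. At depth one the constant is determined.

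Second, for an arbitrary basis at constant rate, the component rates converge to $R$ at depth $o(m/\log m)$, but need not do so at depth $m/2$. We do not know where the change occurs.

Third, Corollary 2 separates eBCH from RM codes only when the noise vanishes. At a fixed noise level, the first derivative of a constant-rate eBCH code has $\Theta(n/\sqrt m)$ more dimensions than the bound of [1] requires. Turning this into a comparison of list sizes would need an equally precise upper bound for RM codes, which we do not prove.

## VI. Conclusion

The amount by which the derivative of an affine-invariant code falls short of half its dimension is determined by the homology of its complex of exponents. For constant-rate eBCH codes this amount is $n^{o(1)}$, and we found its worst-case exponent. In a polynomial order, the information positions of these codes are evenly spread down to intervals of length $n^{o(1)}$. Their list decoding therefore needs exponentially many paths in the expected number of erasures, even in a range where RM codes are decoded with a single path.
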